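# Optimal Error Bounds for Infinite-Horizon DEC-POMDPs: A Team Is as Hard as Its Hardest Pair

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error bounds for discounted DEC-POMDPs are usually expressed through a pruning tolerance or the density of a point set, and they leave open what a given error costs. We determine this cost for every number of agents, every discount factor and every choice of sensors. We give an algorithm that reaches error $\beta$ with $\exp(\beta^{-\alpha}\operatorname{polylog}(1/\beta))$ points and policies, in comparable time. The exponent $\alpha$ has an explicit information-theoretic formula. It never exceeds the exponent of exhaustive search, and it is strictly smaller once the sensors are noisy enough. It is also a maximum over *pairs* of agents, so adding identical agents does not increase it. Two lower bounds show that $\alpha$ is optimal. The first concerns the number of policies, is unconditional, and holds in a single finite model. The second concerns the running time of any algorithm, under the randomized exponential time hypothesis.

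## 1. INTRODUCTION

A decentralized partially observable Markov decision process (DEC-POMDP) describes a team whose members share a reward but act on private observations. Optimal planning is NEXP-hard already for two agents over a finite horizon [5]. Over an infinite horizon with discount factor $\gamma$, one therefore asks for a policy whose loss is provably small.

Dibangoye, Mouaddib and Chaib-draa [10] state two such guarantees. For their pruning algorithm $\beta$-PI, the bound is $\varepsilon/2+\beta/(1-\gamma)$. For H-PI, which plans over a set $B$ of distributions over histories, it is

$$\frac{\varepsilon}{2}+\Big(\frac{\beta_B}{1-\gamma}+\frac{\|r\|\,\varepsilon_B}{(1-\gamma)^2}\Big)\mu_B. \tag{1}$$

Here $\varepsilon$ is a stopping tolerance, $\|r\|$ the largest absolute reward, $\beta_B$ the spread of the retained hyperplanes, $\varepsilon_B$ the density of $B$, and $\mu_B$ the mass of the ignored histories.

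Neither bound says how many policies or points make the error small. To our knowledge, the best general worst-case answer still comes from exhaustive search: truncate the horizon, enumerate the policies of all agents but one, and let the last agent respond optimally. This reaches error $\beta$ in time $\exp(O(\beta^{-\kappa}))$, where

$$\kappa=\frac{\log|\Omega|_{(2)}}{\log(1/\gamma)}$$

and $|\Omega|_{(2)}$ is the size of the second largest observation set.

In this paper, we replace the second term of (1) by an explicit function of the planning budget, and we prove that its rate is optimal. The rate is set by an exponent $\alpha\le\kappa$, defined in (2).

- Error $\beta$ is reached with $\exp(\beta^{-\alpha}\operatorname{polylog}(1/\beta))$ points and policies (Theorem 1).
- For each $\alpha'<\alpha$, there is a finite model in which pruning against all policies of the teammates must retain $\exp(\beta^{-\alpha'})$ policies (Theorem 2).
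- Under the randomized exponential time hypothesis, no algorithm has a time exponent below $\alpha$ (Theorem 3).

For example, take $\gamma=0.9$ and binary sensors that err independently with probability $1/3$. Then $\kappa\approx6.58$, whereas $\alpha=2$ for a team of any size.

## 2. BACKGROUND AND RELATED WORK

This section fixes the notation and describes the earlier results and techniques closest to ours.

### 2.1 The DEC-POMDP Model

A model $\mathcal M$ has $n\ge2$ agents, a finite state set $S$, and finite sets $A=\prod_iA^i$ and $\Omega=\prod_i\Omega^i$ of joint actions and observations. It also specifies an initial distribution $b_0$, transition probabilities $P(s'|s,a)$, observation probabilities $O(\omega|a,s')$, rewards $R(s,a)$ and a discount factor $\gamma\in(0,1)$. All data are rational, and rewards are scaled so that $|R|\le1$. We write $\log$ for the base-2 logarithm and put $\lambda=\log(1/\gamma)$.

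#### 2.1.1 Sensors

A *sensor* for agent $i$ is a stochastic matrix $W^i(\omega^i|u^i)$ from a finite signal set $U^i$ to $\Omega^i$. The model *has sensors* $W^1,\dots,W^n$ if it comes with a kernel $Q$ such that

$$O(\omega|a,s')=\sum_uQ(u|a,s')\prod_iW^i(\omega^i|u^i).$$

Every model has this form, with identity sensors and $Q=O$. When observations are conditionally independent, the rows of $W^i$ can be taken to be the distinct observation distributions of agent $i$.

We delete zero columns of $W^i$ and merge proportional ones. The optimal value is unaffected, because the choice of a symbol within a merged class is independent private randomness. We assume that at least two agents still have two or more observations. In asymptotic statements, $n$, $\gamma$, the sensors and the action sets are fixed, while $S,b_0,P,Q,R$ form the input.

A distribution $V^i$ on $U^i\times\Omega^i$ is *admissible* if it vanishes wherever $W^i$ does. Let $q^i$ be its marginal on $\Omega^i$, and let $\widetilde W^i$ be its conditional law of the observation given the signal, chosen arbitrarily for signals of probability zero. Its entropy, information and divergence are

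$$H_i=-\sum q^i\log q^i,\qquad I_i=\sum V^i\log\frac{\widetilde W^i}{q^i},\qquad D_i=\sum V^i\log\frac{\widetilde W^i}{W^i}.$$

All three are nonnegative and continuous on the compact set of admissible distributions. Applied to sequences, $q^i$, $W^i$ and $\widetilde W^i$ denote products over time.

#### 2.1.2 Optimization Criterion

A policy $\delta^i$ assigns an action to every observation sequence $y^i=(\omega^i_1,\dots,\omega^i_t)$, $t\ge0$. We write $\delta^i[y^i]=(a^i_0,\dots,a^i_t)$ for the actions it takes along $y^i$. A *history* of length $t$ is any pair consisting of $t$ observations and $t+1$ actions.

The value of a joint policy is $v(\delta)=\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t)$, and $v^*=\sup_\delta v(\delta)$. The sum over $t\le T$ is denoted $v_T$, so $|v-v_T|\le\gamma^{T+1}/(1-\gamma)$.

A set $X^i$ of policies is *$\beta$-sufficient* if, for every joint policy $\delta$, some $x\in X^i$ satisfies

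$$v(x,\delta^{-i})\ge v(\delta)-\beta .$$

This holds in particular if every discarded policy is dominated up to $\beta$, against all policies of the teammates, by a mixture of retained ones.

### 2.2 Related Work

Policy iteration [4] approaches the optimum through exhaustive backups. Pruning with a tolerance is studied in [2, 10], and planning over distributions over histories is developed in [8]. The closest successor of (1) is due to Dibangoye, Buffet and Charpillet [9], who bound the loss caused by approximating these distributions and the decision rules. Kao and Subramanian [15] bound the loss caused by compressing histories. These bounds take the quality of an approximation as given. Liu and Zhang [18] obtain quasi-polynomial running times under information-sharing and observability assumptions, which we do not make.

Guessing an optimal solution on a sample and responding optimally is an idea from dense constraint satisfaction [3]. Aaronson, Impagliazzo and Moshkovitz [1] use it for games with independent questions. Golowich [13] gives a conditional lower bound showing that their dependence on the accuracy is essentially optimal. Trade-offs between density and time appear in [12, 19]. Applied directly to a team, these methods pay for the dependence among all $n$ histories, which can grow with every added agent. Our analysis pays only for pairs.

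We borrow several other tools:

- The upper bound uses Witsenhausen's change of measure [24] and the method of types [7].
- Lemma 2 is a concentration bound in the style of Kim and Vu [17]. The gain from sampling coordinates separately also underlies the argument of Katz and Trevisan [16].
- The lower bounds relay sensor noise to create common randomness, as Venkatesan and Anantharam do for two channels [23].
- They also use Brier's scoring rule [6], routing of constraints [21, 22], and the classical random embedding of $\ell_2$ into $\ell_1$.

## 3. A NEW ERROR-BOUNDED ALGORITHM

We first define the exponent. For two distinct agents, let

$$\alpha_{ij}=\max\ \frac{\rho}{\lambda+D_i+D_j+\frac12[\rho-I_i-I_j]^+},\qquad\text{and put}\qquad\alpha=\max_{i<j}\alpha_{ij}. \tag{2}$$

The first maximum is over admissible $V^i,V^j$ and $0\le\rho\le\min(H_i,H_j)$, and $[x]^+=\max(x,0)$. Clearly $0<\alpha\le\kappa$.

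Informally, the two agents must coordinate on $2^{t\rho}$ histories at step $t$. The denominator is the rate at which the value of doing so decays. It accounts for discounting, for the rarity of atypical noise, and for averaging when the histories outnumber what the sensors can correlate.

Our algorithm, **PSB** (product-sampling backup), takes a horizon $T$ and an integer budget $m\ge1$. Its points and backups are defined in Section 3.1.

> **Algorithm PSB$(T,m)$**
>
> 1. For each agent $i$, enumerate its point set $B^i$.
> 2. Compute the backup $x_b$ of each $b\in B^i$, and let $X^i=\{x_b:b\in B^i\}$.
> 3. Return a maximizer of $v_T$ over $X^1\times\dots\times X^n$.

### 3.1 Backup Operator

For joint actions $\mathbf a=(a_0,\dots,a_t)$ and joint signals $\mathbf u=(u_1,\dots,u_t)$, let

$$p(\mathbf u|\mathbf a)=\sum_{s_0,\dots,s_t}b_0(s_0)\prod_{k=1}^tP(s_k|s_{k-1},a_{k-1})\,Q(u_k|a_{k-1},s_k).$$

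Let $r(\mathbf u|\mathbf a)$ be the same sum with the extra factor $R(s_t,a_t)$, so that $|r|\le p$.

The *type* $V$ of a pair $(\mathbf u,y)$ of joint sequences consists of their length $t$ and, for each agent $j$, the empirical distribution $V^j$ of its signal–observation pairs. Only admissible types have positive probability, and we consider only those. For $t=0$ there is one type, with $H_j=I_j=D_j=0$. There are at most

$$N_T=(T+1)^{\sum_j|U^j||\Omega^j|}$$

types of length at most $T$. Define

$$\phi_V(y,\mathbf a)=\sum_{\mathbf u:\ (\mathbf u,y)\text{ has type }V}r(\mathbf u|\mathbf a)\prod_jW^j(y^j|\mathbf u^j).$$

Writing $t$ for the length of $V$, we have

$$v_T(\delta)=\sum_{V:\,t\le T}\gamma^t\sum_y\phi_V(y,\delta[y]). \tag{3}$$

Let $E^j$ contain the sequences $y^j$ of length $t\le T$ whose empirical entropy $H$ satisfies $2^{tH}\le m$. An empirical distribution is shared by at most $2^{tH}$ sequences, so $|E^j|\le N_Tm$. The set $E^j$ is closed under prefixes, because $2^{-tH}$ is the largest probability that an i.i.d. law gives to $y^j$.

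Agent $j$ is *rich* in $V$ if $2^{tH_j}>m$. Put $\theta_{ij}=2^{t(I_i+I_j)}/m$. If $i$ and $j$ are both rich, then taking $\rho=(\log m)/t$ in (2) gives

$$\gamma^t\,2^{-t(D_i+D_j)}\min\big(1,\sqrt{\theta_{ij}}\big)\le m^{-1/\alpha}. \tag{4}$$

Now fix an agent $i$. A type of length at most $T$ is *active* if $i$ is rich and $\theta_{ij}\le1$ for every rich teammate $j$. The set $B^i$ contains all *points* $b$ consisting of:

- a partial policy $e^j:E^j\to A^j$ for every agent $j$, including $i$;
- for every active type $V$ and every rich teammate $j$, a list of $m$ histories $(y^j,\mathbf a^j)$ of length $t$ with $q^j(y^j)>0$.

A point assigns a weight $\mu^j_{b,V}(y^j,\mathbf a^j)$ to each history of a teammate. If $j$ is rich, the weight is the multiplicity of the history in the list, divided by $m\,q^j(y^j)$. Otherwise it is $1$ when $y^j\in E^j$ and $\mathbf a^j=e^j[y^j]$, and $0$ elsewhere.

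The *backup* $x_b$ maximizes

$$F_b(x)=\sum_{V\text{ active}}\gamma^t\sum_{y,\,\mathbf a^{-i}}\phi_V\big(y,(x[y^i],\mathbf a^{-i})\big)\prod_{j\ne i}\mu^j_{b,V}(y^j,\mathbf a^j)$$

over the policies $x$ of agent $i$ that extend $e^i$. This objective is a sum of terms that each depend on one history $(y^i,x[y^i])$. Backward induction over the tree of histories therefore finds $x_b$ in time $2^{O(T)}\operatorname{poly}(|\mathcal M|,m)$. After step $T$ the policy repeats a fixed action, so it is a finite deterministic policy graph.

### 3.2 Theoretical Analysis

We first show that the dependence within any group of agents is limited by the sensors of that group, whatever the other agents do.

**LEMMA 1.** *Let $V$ have length $t$, and put $\eta=2^{-t\sum_jD_j}$. Fix a possibly empty set $G$ of agents, a history $(y^j,\mathbf a^j)$ for each $j\in G$, and policies $\delta^{-G}$ for the others. Then*

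$$\sum_{y^{-G}}\Big|\phi_V\big(y,(\mathbf a^G,\delta^{-G}[y^{-G}])\big)\Big|\le\eta\prod_{j\in G}2^{tI_j}q^j(y^j).$$

**PROOF.** Sequences of type $V$ satisfy

$$W^j(y^j|\mathbf u^j)=2^{-tD_j}\widetilde W^j(y^j|\mathbf u^j),\qquad\widetilde W^j(y^j|\mathbf u^j)=2^{tI_j}q^j(y^j).$$

Use $|r|\le p$, apply the first identity to all agents and the second to those in $G$, and then drop the restriction on the type. We obtain the claimed bound multiplied by

$$\sum_{\mathbf u,\,y^{-G}}p\big(\mathbf u\,\big|\,\mathbf a^G,\delta^{-G}[y^{-G}]\big)\prod_{j\notin G}\widetilde W^j(y^j|\mathbf u^j).$$

This sum equals $1$. It is the total probability of the process in which $G$ plays the fixed actions $\mathbf a^G$ while each other agent follows its policy and observes through $\widetilde W^j$. □

The backup stores $m$ histories per rich teammate but uses every combination of them. The next lemma explains why this is enough.

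**LEMMA 2.** *Let $Y_1,\dots,Y_k$ be independent, with finite ranges $\mathcal Y_1,\dots,\mathcal Y_k$. Let $\tau>0$, and let $\mathcal Z$ be a finite family of real functions of these variables such that*

$$\mathbb E\big[\,|Z|\ \big|\ Y_G\big]\le\tau m^{|G|}\qquad\text{for all }Z\in\mathcal Z\text{ and }\emptyset\ne G\subseteq\{1,\dots,k\}.$$

*Suppose $\Lambda\ge1$ and $e^\Lambda>2^{k+1}|\mathcal Z|\prod_j|\mathcal Y_j|$. Then there are lists of $m$ values, one list per variable, such that the mean $\widehat Z$ of each $Z\in\mathcal Z$ over all $m^k$ combinations satisfies*

$$|\widehat Z-\mathbb EZ|\le(7\Lambda)^k\sqrt{\tau(\tau+\mathbb E|Z|)}.$$

**PROOF.** We use induction on $k$, the case $k=0$ being trivial. If $|X|\le c$, Bernstein's inequality shows that the mean of $m$ independent copies of $X$ is within

$$\sqrt{2c\Lambda\,\mathbb E|X|/m}+\frac{4c\Lambda}{3m}\ \le\ \mathbb E|X|+\frac{2c\Lambda}{m} \tag{5}$$

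of $\mathbb EX$, except with probability $2e^{-\Lambda}$.

Draw $m$ independent copies of $Y_k$. Let $Z'(Y_1,\dots,Y_{k-1})$ be the mean of $Z$ over them. For each $Z$, apply (5) to the following functions of $Y_k$:

- $\mathbb E[Z\mid Y_k]$, with $c=\tau m$;
- $\mathbb E[\,|Z|\mid Y_G=y_G,Y_k]$, with $c=\tau m^{|G|+1}$, for each $G\subseteq\{1,\dots,k-1\}$ and each $y_G$.

By the choice of $\Lambda$, some draw satisfies all these estimates. For that draw and every nonempty $G$,

$$|\mathbb EZ'-\mathbb EZ|\le2\Lambda\sqrt{\tau(\tau+\mathbb E|Z|)},$$

$$\mathbb E|Z'|\le2\,\mathbb E|Z|+2\Lambda\tau,\qquad\mathbb E\big[\,|Z'|\ \big|\ Y_G\big]\le4\Lambda\tau m^{|G|}.$$

The induction hypothesis thus applies to the functions $Z'$ with $\tau'=4\Lambda\tau$. Moreover,

$$\sqrt{\tau'(\tau'+\mathbb E|Z'|)}\le5\Lambda\sqrt{\tau(\tau+\mathbb E|Z|)}.$$

The claim follows from $2\Lambda+5\Lambda(7\Lambda)^{k-1}\le(7\Lambda)^k$. □

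From now on, put

$$\Lambda=n+(T+1)\ln(|A||\Omega|),\qquad C_T=(7\Lambda)^nN_T.$$

Thus $C_T$ is polynomial in $T$ and does not depend on $|S|$.

**LEMMA 3.** *For every joint policy $\delta$ and every agent $i$, some $b\in B^i$ satisfies*

$$v_T(x_b,\delta^{-i})\ge v_T(\delta)-2C_Tm^{-1/\alpha}.$$

**PROOF.** Let each $e^j$ be the restriction of $\delta^j$ to $E^j$. We choose the lists so that, for some constant $c$ and every $x$ extending $e^i$,

$$|v_T(x,\delta^{-i})-F_b(x)-c|\le C_Tm^{-1/\alpha}. \tag{6}$$

Since $F_b(x_b)\ge F_b(\delta^i)$, applying (6) to $x_b$ and to $\delta^i$ then proves the lemma. We consider the terms of (3) one type at a time.

*Agent $i$ is not rich.* The term involves only sequences $y^i\in E^i$. It does not depend on $x$, and we include it in $c$.

*Agent $i$ is rich but $V$ is not active.* Some rich teammate $j$ has $\theta_{ij}>1$. By Lemma 1 with $G=\emptyset$, and by (4), the term has absolute value at most $\gamma^t\eta\le m^{-1/\alpha}$.

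*$V$ is active and no teammate is rich.* The term appears in $F_b$ exactly.

*$V$ is active and the set $J$ of rich teammates is nonempty.* Put $\theta=\max_{j\in J}\theta_{ij}\le1$. For each history $h=(y^i,\mathbf a^i)$ with $q^i(y^i)>0$, define

$$Z_h(y^J)=\frac{\sum\phi_V\big(y,(\mathbf a^i,\delta^{-i}[y^{-i}])\big)}{q^i(y^i)\prod_{j\in J}q^j(y^j)},$$

where the sum is over the observation sequences of the teammates outside $J$. Give the sequences $y^j$, $j\in J$, the independent laws $q^j$.

For nonempty $G\subseteq J$, Lemma 1 applied to $G\cup\{i\}$ gives

$$\mathbb E\big[\,|Z_h|\ \big|\ y^G\big]\le\eta\,2^{tI_i}\prod_{j\in G}2^{tI_j}\le\eta\theta\,m^{|G|}.$$

For the last step, pair $i$ with one member of $G$, which contributes at most $\theta m$. Every other factor $2^{tI_j}$ is at most $m$. We may therefore take the lists given by Lemma 2 with $\tau=\eta\theta$.

With $h=(y^i,x[y^i])$, the term of (3) is $\gamma^t\sum_{y^i}q^i(y^i)\,\mathbb EZ_h$. The corresponding term of $F_b(x)$ has $\widehat Z_h$ in place of $\mathbb EZ_h$. Lemma 1 with $G=\emptyset$ gives $\sum_{y^i}q^i(y^i)\,\mathbb E|Z_h|\le\eta$ for every $x$. By Jensen's inequality and (4), the two terms differ by at most

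$$\gamma^t(7\Lambda)^{n-1}\sqrt{\eta\theta(\eta\theta+\eta)}\le(7\Lambda)^n\gamma^t\eta\sqrt\theta\le(7\Lambda)^nm^{-1/\alpha}.$$

Summing over at most $N_T$ types gives (6). □

**THEOREM 1.** *PSB$(T,m)$ uses at most $e^{C_Tm}$ points and policies per agent. It runs in time $e^{O(C_Tm)}\operatorname{poly}(|\mathcal M|)$ and returns a joint policy $\hat\delta$ with*

$$v^*-v(\hat\delta)\le\frac{2\gamma^{T+1}}{1-\gamma}+2n\,C_T\,m^{-1/\alpha}. \tag{7}$$

*Consequently, for $0<\beta<1/2$, one can compute a $\beta$-optimal joint policy and $\beta$-sufficient sets of size $\exp(\beta^{-\alpha}\operatorname{polylog}(1/\beta))$ for all agents, in deterministic time*

$$\exp\big(\beta^{-\alpha}\operatorname{polylog}(1/\beta)\big)\operatorname{poly}(|\mathcal M|).$$

**PROOF.** There are at most $|A|^{N_Tm}$ choices of partial policies and $(|A||\Omega|)^{(T+1)N_Tm}$ choices of lists. Hence $\ln|B^i|\le2\Lambda N_Tm\le C_Tm$. Each evaluation of $v_T$ takes time $2^{O(T)}\operatorname{poly}(|\mathcal M|)$, and the running time follows.

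Starting from any joint policy, apply Lemma 3 to agents $1,\dots,n$ in turn. We reach a member of $\prod_iX^i$ and lose at most $2nC_Tm^{-1/\alpha}$ in $v_T$. Passing between $v$ and $v_T$ twice gives (7).

Finally, take the least $T$ for which the first term of (7) is at most $\beta/2$, so $T=O(\log(1/\beta))$. Take an integer $m\ge(4nC_T/\beta)^\alpha$ within a constant factor of this threshold. Then (7) is at most $\beta$, and Lemma 3 shows that each $X^i$ is $\beta$-sufficient. □

The first term of (7) plays the role of $\varepsilon/2$ in (1). The second replaces $\beta_B$, $\varepsilon_B$ and $\mu_B$ by a quantity known before planning starts. With $|B|$ points, the error is at most $(\log|B|)^{-1/\alpha}(\log\log|B|)^{O(1)}$.

Making $B$ dense would not give this rate. Suppose an agent has two or more actions and uniformly random observations. By the Gilbert–Varshamov bound, it has $\exp(\Theta(|\Omega^i|^T))$ decision rules at step $T$ that pairwise disagree on at least a quarter of the sequences. The resulting distributions over histories are at $L_1$ distance at least $1/2$ from one another. Even $\varepsilon_B<1/4$ therefore forces $\log|B|$ to be of order at least $|\Omega^i|^T$, as in exhaustive search, however weak the sensor is.

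## 4. MATCHING LOWER BOUNDS

Fix $0<\alpha'<\alpha$, and number the agents so that $\alpha=\alpha_{12}$. The other agents receive constant signals, and their actions are ignored. For $i=1,2$ we take $A^i=\Omega^i\times\{\pm1\}$, so that an action consists of a *report* and a *sign*.

We describe the environment as a referee whose memory is the state. It makes truthful reporting optimal and uses the reports to relay each agent's sensor noise to the other.

### 4.1 The Referee

We need codes that split a block of observations into a message chosen by the referee and uniform noise.

**LEMMA 4.** *There are integers $\ell\ge2$, $0\le k_i\le h_i$, $k_0\ge0$, $l_0\ge1$, and numbers $\eta_i>0$, for $i=1,2$, with the following properties.*

*(a) Each message $\xi\in\{0,1\}^{k_i}$ has a codeword $\mathbf u^i(\xi)\in(U^i)^\ell$. There are pairwise distinct sequences $y^i(\xi,\nu)\in(\Omega^i)^\ell$, with $\nu\in\{0,1\}^{h_i-k_i}$, such that*

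$$W^i\big(y^i(\xi,\nu)\,\big|\,\mathbf u^i(\xi)\big)=\eta_i\,2^{-(h_i-k_i)}.$$

*(b) $k_0\le k_1+k_2$ and $k_0+l_0\le\min(h_1,h_2)$.*

*(c) With $\bar\gamma=\gamma(1-1/\ell)$ and $\zeta=\bar\gamma^{\,\ell}\eta_1\eta_2$,*

$$\alpha'':=\frac{k_0+l_0}{\log(1/\zeta)+l_0/2}>\alpha'.$$

**PROOF.** Let $V^1,V^2,\rho$ attain (2), so $\rho>0$. Approximate each $V^i$ by an admissible empirical distribution of length $\ell$, with $\ell\to\infty$.

Consider the signal sequences and the observation sequences that have its two marginals. Join two of them if they have the chosen joint empirical distribution. This bipartite graph is biregular, by symmetry under permutations of time. Standard counting [7] shows that it has $Y=2^{\ell H_i+o(\ell)}$ observation vertices and that signal vertices have degree $\Delta=2^{\ell(H_i-I_i)+o(\ell)}$. All edges have the same probability $2^{-\ell(H_i-I_i+D_i)+o(\ell)}$ under $W^i$.

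Let $g$ be the largest power of two not exceeding $\lceil\Delta/2\rceil$. While at most $Y/2$ observation vertices are used, averaging gives a signal vertex with at least $g$ unused neighbors. Take it as the next codeword, repetitions being allowed, and assign $g$ of these neighbors to it.

This yields at least $\max(1,Y/(2g))$ codewords. Keep $2^{k_i}$ of them, where $2^{k_i}$ is the largest power of two not exceeding this bound, and put $h_i=k_i+\log g$. Then (a) holds with

$$k_i=\ell I_i+o(\ell),\qquad h_i=\ell H_i+o(\ell),\qquad\eta_i=2^{-\ell D_i+o(\ell)}.$$

Let $j_0=\min(h_1,h_2,\lfloor\ell\rho\rfloor)$, $l_0=\max(1,j_0-k_1-k_2)$ and $k_0=j_0-l_0$. For large $\ell$, (b) holds, and $\alpha''$ tends to the ratio in (2). □

The referee works as follows.

**Rounds.** Round $K\ge0$ occupies steps $K\ell+1,\dots,(K+1)\ell$. In each round the referee chooses a message $\xi$ for each agent and emits its codeword. The messages of round $0$ are zero. A round *succeeds* if each agent's $\ell$ reports form $y^i(\xi,\nu)$ for the message it was sent and some $\nu$, called its *noise*. After a failed round, the referee emits fixed signals.

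**Words.** For $K\ge1$, the $K$-th *word* of agent $i$ consists of its noise in round $K-1$ and its message in round $K$. It has $h_i$ bits, of which the referee controls $k_i$.

Fix $k_0$ disjoint pairs of positions, one position from each agent's word, so that every pair contains a controlled bit. To do so, select $k_0$ positions for each agent, including as many controlled ones as possible. List the controlled ones first for agent 1 and last for agent 2, and use $k_0\le k_1+k_2$. Fix also $l_0$ further *free* positions for each agent.

**Relay.** At the start, the referee draws an infinite bit string $d$, the *shift*, from a given finitely supported distribution. In round $K\ge1$ it chooses the messages uniformly at random, subject to one condition: the exclusive-or of the paired bits must equal the $K$-th block of $k_0$ bits of $d$. It can do this because the noise of the previous round has already been reported.

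**Payments.** Suppose rounds $0,\dots,K$ succeed, where $K\ge1$. Let $w\in\{0,1\}^{k_0K}$ collect the paired bits of agent 2. Those of agent 1 form $w\oplus d$, with $d$ truncated. Let $z^i\in\{0,1\}^{l_0K}$ collect the free bits of agent $i$. At the last step of round $K$, the reward is $c_1\Gamma_K(w,d,z^1,z^2)$ times the product of the two signs. Here $\Gamma_K$ is a given table with entries in $[-1,1]$, and the constant $c_1$ is fixed below.

**Audits.** At each step $t\ge1$, with probability $1/\ell$ and regardless of earlier failures, the referee interrupts the above and emits independent uniform signals. Let $\pi^i_\omega$ be the posterior of a uniform signal given observation $\omega$. An agent that reports $\omega'$ when its signal is $u$ scores $1-\|\pi^i_{\omega'}-\mathbf 1_u\|_2^2$. The reward is the mean of the two scores, and the system then enters an absorbing state. All other rewards are zero.

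Reporting $\omega'$ after seeing $\omega$ lowers the expected score by $\|\pi^i_\omega-\pi^i_{\omega'}\|_2^2$. The posteriors are distinct, since no two columns of $W^i$ are proportional. Hence there is a rational $c_0\in(0,1]$ such that any reporting rule other than the identity lowers the expected audit reward by at least $c_0$. We set $c_1=c_0(1-\gamma)/(2\ell)$.

**LEMMA 5.** *Let $\bar\delta$ report truthfully and choose the same signs as $\delta$ on every observation sequence. Then*

$$v(\delta)\le v(\bar\delta)=v_0+c_1\sum_{K\ge1}\zeta^{K+1}\,\mathbb E\big[\Gamma_K(w,d,z^1,z^2)\,f_K(w\oplus d,z^1)\,g_K(w,z^2)\big]. \tag{8}$$

*Here $v_0$ is a constant, $w,z^1,z^2$ are uniform, and $w,z^1,z^2,d$ are independent. The functions $f_K$ and $g_K$ take values in $[-1,1]$ and depend only on $\delta^1$ and $\delta^2$, respectively. Every choice of $\pm1$-valued functions is realized by some policies.*

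**PROOF.** Consider the run of $\delta$ without audits. Let $\epsilon_t$ be the probability that, after $t-1$ observations, the map from next observation to report is not the identity for agent 1 or for agent 2. An audit at step $t$ has discounted probability at least $\bar\gamma^{\,t}/\ell$. So in audits, $\delta$ loses at least $(c_0/\ell)\sum_t\bar\gamma^{\,t}\epsilon_t$ relative to $\bar\delta$.

Couple the runs of $\delta$ and $\bar\delta$ until the first false report. It occurs at step $t$ with probability at most $\epsilon_t$. So in payments, $\delta$ gains at most $\frac{2c_1}{1-\gamma}\sum_t\bar\gamma^{\,t}\epsilon_t$. By the choice of $c_1$, $v(\delta)\le v(\bar\delta)$.

Under truthful reporting, the audits contribute a constant $v_0$. By Lemma 4(a), each round succeeds with probability $\eta_1\eta_2$ whatever the messages. Given success, the two noises are uniform and independent of each other and of the past. The payment of round $K$ therefore has discounted probability $\zeta^{K+1}$.

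Condition on $d$ and on the success of rounds $0,\dots,K$. Then $w$ and all unpaired bits of both agents, including the noises of round $K$, are uniform and independent. Each agent's observation sequence is in bijection with its own bits. Averaging its sign over the bits that are neither paired nor free defines $f_K$ or $g_K$, which gives (8). Conversely, an agent can decode its bits and play any prescribed sign. □

In the rest of this section, $M=2^{k_0K}$ and $L=2^{l_0K}$. Lemma 4(c) then reads

$$\zeta^KL^{-1/2}=(ML)^{-1/\alpha''}. \tag{9}$$

### 4.2 Number of Policies

**THEOREM 2.** *For all $n\ge2$, all sensors, all $\gamma\in(0,1)$ and all $0<\alpha'<\alpha$, there is a finite DEC-POMDP with these sensors and the following property. For every small enough $\beta$, every $\beta$-sufficient set for agent 1 contains at least $\exp(\beta^{-\alpha'})$ policies.*

**PROOF.** Take $d=0$ and $\Gamma_K=(-1)^{z^1\cdot z^2}$ for all $K$. The referee only needs the data of the current round, the previous noises, the running parity and a few flags. The model is therefore finite.

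Fix $K$. The expectation in the $K$-th term of (8) is

$$\frac1{ML^2}\sum_wf_w^\top\mathsf Hg_w,$$

where $\mathsf H$ is the $L\times L$ Walsh–Hadamard matrix, $f_w=f_K(w,\cdot)$ and $g_w=g_K(w,\cdot)$.

Choose the signs of $g_K$ uniformly at random. A sum of $L$ random signs has mean absolute value at least $\sqrt L/2$. Hence

$$\mathbb E\max_f\sum_wf_w^\top\mathsf Hg_w\ge\tfrac12ML^{3/2}.$$

For a fixed $f$, the same expression is a sum of random signs whose coefficients have squared norm $\sum_w\|\mathsf Hf_w\|_2^2\le ML^2$. Let $X$ be a nonempty set of policies with $\ln|X|\le ML/32$. By the sub-Gaussian maximal inequality, the expected maximum over the functions $f$ arising from $X$ is at most

$$\sqrt{2ML^2\ln|X|}\le\tfrac14ML^{3/2}.$$

So for some $g_K$, the two maxima differ by at least $ML^{3/2}/4$.

Let agent 2 be truthful and use this $g_K$. A best response of agent 1 maximizes every term of (8) separately. By Lemma 5 and (9), every member of $X$ falls short of it by at least

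$$\frac{c_1\zeta^{K+1}}{4\sqrt L}=\frac{c_1\zeta}4(ML)^{-1/\alpha''}.$$

Take the largest $K$ for which this exceeds $\beta$. Then $ML=\Theta(\beta^{-\alpha''})$, and every $\beta$-sufficient set has $\ln|X|>ML/32$. The theorem follows because $\alpha''>\alpha'$. □

### 4.3 Running Time

Theorem 2 concerns sets that answer all policies of the teammates. It does not cover iterated elimination, or solvers that keep no such set. We now give a conditional bound that covers all algorithms.

The *randomized exponential time hypothesis* (rETH) states that no bounded-error randomized algorithm decides 3-SAT with $N$ clauses in time $2^{o(N)}$. By sparsification [14], this is equivalent to the usual form that counts variables.

A *not-all-equal clause* has three literals, possibly repeated, and requires that they do not all agree. We use Dinur's quasi-linear PCP theorem [11], combined with the standard linear-size gadgets and degree reduction [20], in the following form.

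> **PCP theorem.** In polynomial time, a 3-CNF formula with $N$ clauses can be transformed into a system of not-all-equal clauses of size at most $N'=N(\log N)^{O(1)}$, with $N'\ge N$, in which every variable occurs $O(1)$ times. If the formula is satisfiable, so is the system. Otherwise, every assignment violates at least $N$ clauses.

The usual statement gives a constant fraction of violated clauses. Taking disjoint copies gives the last sentence.

Put $k=k_0K$, and let $d$ be uniform over the zero vector and the $k$ unit vectors of $\{0,1\}^k$. Write $\operatorname{val}(\Gamma_K)$ for the maximum, over $f_K$ and $g_K$, of the expectation in (8). By bilinearity, it is attained by $\pm1$-valued functions.

**LEMMA 6.** *Given a 3-CNF formula with $N$ clauses, let $K$ be least with $ML\ge N2^{\sqrt{\log N}}$. In randomized polynomial time, one can compute a table $\Gamma_K$ and thresholds $t_1>t_0$ with $t_1-t_0\ge L^{-1/2}N^{-o(1)}$. With probability $1-o(1)$, $\operatorname{val}(\Gamma_K)\ge t_1$ if the formula is satisfiable, and $\operatorname{val}(\Gamma_K)\le t_0$ if it is not.*

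**PROOF.** We have $ML=N^{1+o(1)}$ and $K=\Theta(\log N)$. Since $l_0\ge1$, both $L$ and $N/M$ are at least a fixed positive power of $N$. Start from the system given by the PCP theorem.

*Routing.* Place every variable and every clause at an independent uniform vertex of $\{0,1\}^k$. For an occurrence of a variable in a clause, let $w_j$ take its first $j$ coordinates from the vertex of the clause and the others from the vertex of the variable.

For $j=1,\dots,k$, put at $w_j$ a new copy of the variable and a clause equating it with the preceding copy, copy $0$ being the variable itself. Equality of $x$ and $x'$ is the not-all-equal clause $(x,\neg x',\neg x')$. The original clause now uses the last copy.

Satisfiability is preserved, and variables still occur $O(1)$ times. If the original variables violate an original clause, then that clause or one of its own equality clauses is violated in the new system. So in the unsatisfiable case, at least $N$ clauses are still violated. Moreover, a clause at $w$ only involves variables at vertices $w\oplus d$.

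Each $w_j$ is uniform. The occurrences split into $O(1)$ classes within which no two share a variable or a clause, and for fixed $j$ the vertices $w_j$ of one class are independent. Chernoff's bound and a union bound show that, with probability $1-o(1)$, every vertex holds at most

$$\Delta=O\big((k+1)N'/M\big)=(N/M)(\log N)^{O(1)}$$

variables and clauses. The ratio $L/\Delta$ exceeds every fixed power of $\log N$. We can thus give the variables at $w$ distinct indices $z$ and read a sign function $f(w,z)$ as an assignment.

*Payoffs.* For each clause at $w$ with literal values $x_1,x_2,x_3\in\{\pm1\}$, list

$$\frac{x_1-x_2}2,\qquad\frac{x_2-x_3}2,\qquad\frac{x_3-x_1}2.$$

The resulting vector $\chi_w(f)$ is linear in $f$. If $f$ satisfies $s_w(f)$ clauses at $w$, then exactly $2s_w(f)$ entries are $\pm1$ and the others vanish.

Draw independent uniform sign vectors $\sigma_{w,z}$, and define $\Gamma_K$ by the following identity of linear forms in $f$:

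$$c_2\sum_{d,\,z^1}\Gamma_K(w,d,z^1,z)\,f(w\oplus d,z^1)=\langle\sigma_{w,z},\chi_w(f)\rangle.$$

Since occurrences are bounded, a constant $c_2$ ensures $|\Gamma_K|\le1$. Optimizing over $g_K$ gives

$$\operatorname{val}(\Gamma_K)=\frac{\max_f\Phi(f)}{c_2(k+1)ML^2},\qquad\Phi(f)=\sum_{w,z}\big|\langle\sigma_{w,z},\chi_w(f)\rangle\big|.$$

*The gap.* Let $\psi(s)$ be the mean absolute value of a sum of $2s$ random signs. Then $\mathbb E\Phi(f)=L\sum_w\psi(s_w(f))$, and

$$\psi(s+1)-\psi(s)=\binom{2s}s4^{-s}\ge\frac1{2\sqrt\Delta}\qquad(0\le s<\Delta).$$

Let $\Phi_0=L\sum_w\psi(n_w)$, where $n_w$ is the number of clauses at $w$. A satisfying assignment has $\mathbb E\Phi(f)=\Phi_0$. In the unsatisfiable case, every assignment has $\mathbb E\Phi(f)\le\Phi_0-LN/(2\sqrt\Delta)$.

The quantity $\Phi(f)$ depends on at most $3\Delta ML$ independent signs, each of which changes it by at most $2$. By McDiarmid's inequality, it is within $6\Delta M\sqrt L$ of its mean except with probability $2e^{-6\Delta M}$. There are at most $2^{\Delta M}$ assignments, so with probability $1-o(1)$ this holds for all of them. The deviation is negligible, because

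$$\frac{6\Delta M\sqrt L}{LN/\sqrt\Delta}=6\,\frac{\Delta M}N\sqrt{\frac\Delta L}=o(1).$$

The two cases are thus separated, at computable thresholds, by at least $LN/(4\sqrt\Delta)\ge N\sqrt L/4$. Dividing by $c_2(k+1)ML^2$ gives the stated gap. □

**THEOREM 3.** *Assume rETH. Fix $n\ge2$, the sensors, $\gamma\in(0,1)$ and $0<\alpha'<\alpha$. No bounded-error randomized algorithm computes $\beta$-optimal policy graphs for all models with these sensors and $|A^i|\le2|\Omega^i|$ in time $\exp(O(\beta^{-\alpha'}))\operatorname{poly}(|\mathcal M|)$.*

**PROOF.** Use the referee with the table of Lemma 6, with the shift padded by zeros and all other tables zero. It remembers everything until the end of round $K$, and afterwards emits fixed signals, subject to audits. This takes $2^{O(K)}=N^{O(1)}$ states.

By Lemma 5, $v^*=v_0+c_1\zeta^{K+1}\operatorname{val}(\Gamma_K)$. By Lemma 6 and (9), the optimal values in the satisfiable and unsatisfiable cases are separated by a known gap of $N^{-1/\alpha''-o(1)}$.

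Run the supposed algorithm with $\beta$ equal to a fifth of this gap. Evaluate its output to within $\beta$ by summing over the histories of length $O(\log N)$. This decides satisfiability with bounded error in time $\exp(N^{\alpha'/\alpha''+o(1)})=2^{o(N)}$, contradicting rETH. □

## 5. NUMERICAL EVALUATIONS

We now compare $\alpha$ with the exponent $\kappa$ of exhaustive search.

**PROPOSITION 1.** *(a) If the Shannon capacities of every two sensors sum to less than $\log|\Omega|_{(2)}$, then $\alpha<\kappa$.*

*(b) Let $a\ge2$ and $p=a/(a-1)$. For positive distributions $c^i$ on $\Omega^i$, put*

$$\Psi_i=\max_u\Big(\sum_\omega W^i(\omega|u)^p\,c^i(\omega)^{1-p}\Big)^{1/p}.$$

*If $\gamma\Psi_i\Psi_j\le1$ for all $i<j$, then $\alpha\le a$.*

**PROOF.** The equality $\alpha=\kappa$ requires $D_i=D_j=0$ and $I_i+I_j\ge\rho=\log|\Omega|_{(2)}$ for some pair. When $D_i=0$, the information $I_i$ is at most the capacity of $W^i$. This proves (a).

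For (b), use $I_i\le\sum V^i\log(\widetilde W^i/c^i)$ and then Jensen's inequality:

$$I_i-aD_i\le(a-1)\sum V^i\log\frac{(W^i)^p(c^i)^{1-p}}{\widetilde W^i}\le a\log\Psi_i. \tag{10}$$

Hence $I_i+I_j\le a(\lambda+D_i+D_j)$. Since $\rho\le I_i+I_j+[\rho-I_i-I_j]^+$ and $a\ge2$, the ratio in (2) is at most $a$. □

Table 1 gives $\alpha$ for identical binary symmetric sensors. The multi-agent tiger benchmark has such sensors, with error probability $0.15$.

| Sensor error probability | 0.10 | 0.15 | 0.25 | 1/3 | 0.45 |
|---|---|---|---|---|---|
| Exhaustive search, $\kappa$ | 6.58 | 6.58 | 6.58 | 6.58 | 6.58 |
| Optimal exponent, $\alpha$ | 6.58 | 5.83 | 3.33 | 2 | 1.57 |
| Error probability under $V^i$ | 0.100 | 0.110 | 0.172 | 0.200 | 0.401 |

**Table 1: Exponents for $\gamma=0.9$ and any $n\ge2$, rounded.**

The lower bounds on $\alpha$ follow from (2) with uniform signals, the error probabilities in the last row, and $\rho=\min(1,2I_i)$. In the last column, $\rho=1$ instead.

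The upper bound is $\kappa$ in the first column. In the next three it follows from Proposition 1(b) with uniform $c^i$. In the last column, (10) with $a=2$ shows that the denominator of (2) is at least $\lambda-\log1.01+\rho/2$, and the resulting ratio is largest at $\rho=1$.

## 6. CONCLUSION

We have given an error bound for infinite-horizon DEC-POMDPs in terms of the planning budget, together with an algorithm that constructs its own point set. Its exponent is optimal for every team size, discount factor and choice of sensors. Optimality is unconditional for sufficient sets of policies, and holds under rETH for running time. In both senses, a team has the exponent of its hardest pair.

These are asymptotic worst-case results. The logarithmic factors are large and grow with $n$, and we make no claim about performance on benchmarks. For noiseless sensors $\alpha=\kappa$, and our lower bounds show that exhaustive search already has the best exponent. The lower bounds use enough actions to report an observation. The exact exponent for smaller action sets remains open.
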